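# An SVD-free algorithm for incoherent low-rank and mix-sparse matrix decomposition in $\tilde O(mn+r^\omega)$ time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast an $m\times n$ matrix can be split into a $\mu$-incoherent part of rank $r$ and a sparse part. The errors may have arbitrary values and may occupy a fraction $c/(\mu r)$ of every row and column, where $c$ is a small absolute constant and $\mu r\le c\min\{m,n\}$. The same fraction of the columns may also be replaced entirely. We give a randomized algorithm that, given the rank and sparsity bounds, recovers both parts outside the replaced columns to any prescribed accuracy in $\tilde O(mn+r^\omega)$ arithmetic operations. Here $\omega$ is the exponent of matrix multiplication, and no bound on the condition number is needed. If the low-rank part has bounded condition number, $\tilde O(mn)$ operations suffice throughout this range of ranks, without fast matrix multiplication. This removes the factor $r$ from the usual cost $\tilde O(mnr)$ of robust principal component analysis while keeping the optimal order of corruption. The term $mn$ is necessary, and lowering the exponent of $r$ would give a faster method for computing a coordinate of the solution of a dense linear system.

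**Keywords:** low-rank and mix-sparse decomposition; robust principal component analysis; nearly linear time; ridge regression; sketching

**Mathematics Subject Classification:** 65F55, 68W20, 90C06, 90C26

## 1. Introduction

We study the cost of recovering $L$ and $S$ from an observation

$$D=L+S+N\in\mathbb R^{m\times n}. \tag{1.1}$$

Here $L$ has rank at most $r$, the corruption $S$ has both element-wise and column-wise sparsity, and $N$ is a small dense perturbation, possibly zero.

Zhang, Wang and Wang [1] approach this problem through the nonconvex model

$$\min_{L,S}\ \frac{\varrho}{2}\|D-L-S\|_F^2+\lambda_1\sum_i\sigma_i(L)^p+\lambda_2\|S\|_0+\lambda_3\|S\|_{2,0},\qquad 0<p<1, \tag{1.2}$$

where $\|S\|_{2,0}$ is the number of nonzero columns. They prove that an alternating proximal gradient method converges to a critical point. Since the singular value decomposition (SVD) dominates the cost, they use a partial SVD, and they test ranks as large as $0.3n$. However, merely forming a rank-$r$ iterate from its factors takes order $mnr$ operations by the classical method. At such ranks this is the order of a full SVD. We ask whether the factor $r$ is needed at all.

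For element-wise errors, (1.1) is robust principal component analysis (RPCA) [2,3]. Let $L=U\Sigma V^\top$ be a compact SVD. The matrix $L$ is called $\mu$-incoherent if the squared row norms of $U$ and $V$ are at most $\mu r/m$ and $\mu r/n$, respectively. Hsu, Kakade and Zhang [4] showed that convex programming then corrects an arbitrary fraction $c/(\mu r)$ of each row and column, which is the best possible order. Netrapalli et al. [5] reached the same order in $\tilde O(mnr^2)$ operations, where $\tilde O$ hides logarithmic factors. The methods of [6,7] cost $O(mnr)$ per iteration and tolerate fewer errors. Cherapanamjeri, Gupta and Jain [8] obtained the optimal order of corruption with about $r$ operations per observed entry and iteration. By subsampling, they find factors of $L$ in $\tilde O(\mu^2nr^3)$ operations when $m\asymp n$.

Another line of work decomposes a few sampled rows and columns [9,10]. The robust CUR method of Cai et al. [11] takes $\tilde O((m+n)r^3)$ operations when the incoherence and the condition number are bounded, and [12] uses a CUR approximation inside an alternating scheme. To produce all of $S$, these methods still multiply out a matrix of rank $r$. For square matrices, the fast rectangular multiplication of [13] does this in $n^{2+o(1)}$ operations when $r\le n^{0.321}$. When $r$ is proportional to $n$, it is a full matrix multiplication.

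Column-wise errors were treated by convex programming in [14] and by thresholding in [15]. The combination of the two kinds of error is raised in [16] and studied in [17].

Our contributions are as follows. Suppose that $L$ is $\mu$-incoherent with $\mu r\le c\min\{m,n\}$, that $r$ and $\mu$ are known, and, for this summary, that $N=0$.

1. We recover $L$ and $S$ to any prescribed entrywise accuracy in $\tilde O(mn+r^\omega)$ operations when a fraction $c/(\mu r)$ of every row and column is corrupted (Theorem 3.9). A further fraction $c/(\mu r)$ of the columns may be arbitrary, in which case all the other columns are recovered. With $\omega=2.372$, the cost is nearly linear in the input size if $m=n$ and $r\le n^{0.84}$, and at every admissible rank if $m\ge n^{1.38}$.
2. If $L$ has condition number $\kappa$, the same guarantee holds with $\tilde O(mn+\kappa\mu rn)$ operations and no fast matrix multiplication. For bounded $\kappa$ this is $\tilde O(mn)$ at every admissible rank.
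3. If no column is replaced entirely, an entrywise accurate CUR representation of $L$ is found in $\tilde O(\mu r(m+n)+r^\omega)$ operations (Theorem 4.1).
4. Recovering $S$ requires order $mn$ operations, and is at least as hard as computing one coordinate of the solution of a dense $r\times r$ system (Theorem 4.2).

To our knowledge, the bounds in items 1–3 are new even for element-wise errors alone.

The saving comes from a balance between rank and sparsity. At the optimal order of corruption, each row contains about $g\asymp n/(\mu r)$ errors, and about $n/g$ random columns span the range of $L$. A residual with $g$ large entries per row can be read from about $g$ random combinations of its columns. Computing these combinations requires the product of an $m\times(n/g)$ matrix and an $(n/g)\times g$ matrix, which costs $mn$ whatever the rank. The difficulty is that the sampled columns are themselves corrupted and may be arbitrarily ill-conditioned. Lemmas 3.4 and 3.5 show that ridge regression on the corrupted sample is nevertheless accurate enough to halve the error in every entry.

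Several ingredients come from earlier work. Decreasing thresholds that never leave the true support are used in [5], and leverage-based removal of columns in [15]. Our column statistic is a form of ridge leverage score [18], and regularized CUR approximations from uniform samples appear in [19]. We use CountSketch [20] to read a sparse residual without forming it, in the spirit of compressed and error-correcting matrix multiplication [21,22]. Our linear solver adapts the recursive preconditioning of Dereziński and Sidford [23].

Section 2 fixes the notation and recalls two probabilistic tools. Section 3 presents the algorithm and proves the main theorem. Section 4 contains the sublinear version and the lower bounds, and Section 5 concludes.

## 2. Notations and preliminaries

We write $X_{i\cdot}$ and $X_{\cdot j}$ for the rows and columns of $X$, and use index sets as subscripts for submatrices. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the largest absolute entry by $\|\cdot\|_\infty$, and the pseudoinverse by $X^\dagger$. Singular values are listed in decreasing order and padded with zeros. The condition number $\kappa$ of $L$ is the ratio of its largest and smallest nonzero singular values. The hard-thresholding operator $\mathcal T_t$ keeps the entries of absolute value greater than $t$ and sets the others to zero.

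If $X$ has at most $s$ nonzero entries per column and $g$ per row, the Schur test gives

$$\|X\|\le\sqrt{sg}\,\|X\|_\infty. \tag{2.1}$$

Operations are counted in exact real arithmetic. We let $\omega\in(2,3]$ be any number such that $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations, for instance $\omega=2.372$ [13]. Positive definite matrices can be inverted at the same cost. For accuracy $\varepsilon$ and failure probability $\delta$, the symbol $\tilde O$ hides a fixed power of $\log\big(mn(2+\|D\|_F/\varepsilon)/\delta\big)$. Probabilities refer only to the random choices of the algorithm.

**Lemma 2.1** (Matrix Chernoff bound [24]). *Let $X$ be a finite sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $R$. If $\mu_-I\preceq\mathbb EX\preceq\mu_+I$ with $\mu_-\ge0$, then*

$$\mathbb P\{\lambda_{\min}(X)<\tfrac12\mu_-\}\le d\,e^{-\mu_-/(8R)},\qquad \mathbb P\{\lambda_{\max}(X)>\tfrac32\mu_+\}\le d\,e^{-\mu_+/(10R)}.$$

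**Lemma 2.2** (Random projections [25]). *Let $\Gamma$ have $h$ rows and independent entries uniform on $\{\pm h^{-1/2}\}$. For each fixed vector $x$, we have $\big|\|\Gamma x\|-\|x\|\big|\le\|x\|/6$ with probability at least $1-2e^{-c'h}$, where $c'>0$ is an absolute constant.*

## 3. ARTS algorithm and convergence analysis

This section develops an alternating ridge-thresholding algorithm with sketching (ARTS). Throughout, $\theta=1/500$. We have not tried to optimize the constants.

**Assumption 3.1.** The decomposition (1.1) holds with $L\ne0$, and $r,s,g$ are positive integers with the following properties.

(i) $\operatorname{rank}L\le r$, and a compact SVD $L=U\Sigma V^\top$ satisfies $\|U_{i\cdot}\|^2\le\theta^2/s$ and $\|V_{j\cdot}\|^2\le\theta^2/g$ for all $i,j$.

(ii) The columns are partitioned into unknown sets $\mathcal G$ and $\mathcal C$ with $|\mathcal C|\le g$. The matrix $S_{\cdot\mathcal G}$ has at most $s$ nonzero entries per column and at most $g$ per row.

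The columns in $\mathcal C$ are unrestricted, and we call them outliers. A mix-sparse matrix in the sense of [1], with $g$ nonzero columns of at most $s$ nonzero entries each, satisfies (ii) with $\mathcal C=\emptyset$. A $\mu$-incoherent matrix with $\mu r\le\theta^2\min\{m,n\}$ satisfies (i) with

$$s=\lfloor\theta^2m/(\mu r)\rfloor,\qquad g=\lfloor\theta^2n/(\mu r)\rfloor. \tag{3.1}$$

A standard example shows that $\theta$ cannot be raised to $1$. If $L$ consists of $r$ diagonal $s\times g$ blocks of ones, then $\theta=1$ would permit $S=-L$.

Summing (i) over the rows gives $s\le m$ and $g\le n$. We put $\mathcal U=\operatorname{range}(L)$ and measure the dense noise by

$$\eta=\max\Big\{\frac{\|N\|}{\sqrt{sg}},\ \sqrt{\frac ms}\,\|N\|_\infty,\ \sqrt{\frac ng}\,\|N\|_\infty\Big\}.$$

Thus $\|N\|_\infty\le\eta$, $\|N_{\cdot j}\|\le\sqrt s\,\eta$ and $\|N_{i\cdot}\|\le\sqrt g\,\eta$.

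### 3.1. Scheme of ARTS algorithm for problem (1.1)

Given a positive integer $h$, set

$$p_1=\min\{1,h/s\},\qquad p_2=\min\{1,h/g\},\qquad \bar s=p_1s,\qquad \bar g=p_2g.$$

Put each row index into $\mathcal I$ with probability $p_1$ and each column index into $\mathcal J$ with probability $p_2$, all independently. The scaled selection matrices $\Theta$ and $\Phi$ are defined by

$$\Theta X=\bar s^{-1/2}X_{\mathcal I\cdot},\qquad X\Phi=\bar g^{-1/2}X_{\cdot\mathcal J}.$$

The algorithm maintains a partly cleaned matrix $M$ and an error level $\zeta>0$. To these we associate

$$\tau=\zeta/\theta,\qquad B=\Theta M\Phi,\qquad H=B^\top B+\tau^2I,\qquad Z=H^{-1}B^\top\Theta M,\qquad W=M-M\Phi Z. \tag{3.2}$$

Thus $Zx$ solves a ridge regression on the sampled rows and columns, and $Wx$ is its residual on all rows. The optimal value of the regression is

$$\rho(x)^2:=\min_z\big\{\|\Theta Mx-Bz\|^2+\tau^2\|z\|^2\big\}=\|\Theta Wx\|^2+\tau^2\|Zx\|^2. \tag{3.3}$$

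We write $\rho_j=\rho(e_j)$. The matrices $Z$ and $W$ are never formed. Section 3.3 explains how to compute the estimates used below.

---

**Algorithm 1.** ARTS for problem (1.1)

**Input:** $D$, integers $r,s,g$, accuracy $\varepsilon>0$ and failure probability $\delta\in(0,1)$.

**Step 0.** Let $k_*$ be the least positive integer with $2^{k_*}\varepsilon\ge4\|D\|_F$, and put $\zeta_k=2^{k_*-k}\varepsilon$. Let $h=\lceil c_0\log(mnk_*/\delta)\rceil$, where $c_0$ is a large absolute constant. Draw $\mathcal I$ and $\mathcal J$. Set $M^0=D$ and $\widehat{\mathcal C}=\emptyset$.

**Step 1.** For $k=0,\dots,k_*-1$, do the following with $M=M^k$ and $\zeta=\zeta_k$.

I. Compute estimates $\hat\rho_j$ of $\rho_j$. Put $\mathcal A=\{j:\hat\rho_j\le5\zeta\}$, and add all other indices to $\widehat{\mathcal C}$.

II. Compute estimates $\widehat W_{\cdot j}$ of $W_{\cdot j}$ for $j\in\mathcal A$, and set

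$$M^{k+1}_{\cdot j}=\begin{cases}M_{\cdot j}-\mathcal T_{\zeta/4}(\widehat W_{\cdot j}),&j\in\mathcal A,\\ 0,&j\notin\mathcal A.\end{cases}$$

**Step 2.** Set $\widehat L=M^{k_*}$ and $\widehat S=D-\widehat L$. Add to $\widehat{\mathcal C}$ every $j$ with $\|\widehat S_{\cdot j}\|_0>s$.

**Output:** $\widehat L$, $\widehat S$ and $\widehat{\mathcal C}$.

---

We call an iteration *accurate* if

$$|\hat\rho_j-\rho_j|\le\frac{\rho_j+\zeta}{6}\quad\text{for all }j,\qquad \|\widehat W_{\cdot j}-W_{\cdot j}\|_\infty\le\frac{\zeta}{16}\quad\text{for all }j\in\mathcal A. \tag{3.4}$$

### 3.2. Convergence analysis

Assumption 3.1 is in force for the rest of Section 3. Let $\Phi_{\mathcal G}$ be obtained from $\Phi$ by setting the columns indexed by $\mathcal J\cap\mathcal C$ to zero. The first lemma concerns only the fixed matrices $L,S,N$, so a single sample serves all iterations.

**Lemma 3.2.** *If $h\ge c_0\log(mn/\delta)$, the following statements hold with probability at least $1-\delta/2$.*

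(i) *$|\mathcal I|\le2p_1m$, $|\mathcal J|\le2p_2n$ and $|\mathcal J\cap\mathcal C|\le2\bar g$. Each column of $S_{\mathcal I\mathcal G}$ has at most $2\bar s$ nonzero entries, and each row of $S_{\cdot,\mathcal J\cap\mathcal G}$ has at most $2\bar g$.*

(ii) *The matrices $\sqrt s\,\Theta U$ and $\sqrt g\,\Phi_{\mathcal G}^\top V$ have full column rank, and their nonzero singular values lie in $[1/2,2]$.*

(iii) *$\|\Theta N\|\le2\sqrt g\,\eta$, and each of $\|\Theta N\Phi\|$, $\|\Theta N_{\cdot j}\|$ and $\|N_{i\cdot}\Phi\|$ is at most $2\eta$.*

*Proof.* When a sampling probability equals $1$, the corresponding sums below equal their means and there is nothing to estimate. Otherwise $\bar s=h$ or $\bar g=h$, respectively, and we apply Lemma 2.1.

(i) Each count is a sum of independent Bernoulli variables. Its mean is at most half of the asserted bound, and that bound is at least $2h$.

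(ii) The matrix $sU^\top\Theta^\top\Theta U=p_1^{-1}\sum_{i\in\mathcal I}U_{i\cdot}^\top U_{i\cdot}$ has mean $I$ and summands of norm at most $\theta^2/h$. The corresponding matrix for $V$ has the same bound on its summands. Its mean is $I-\sum_{j\in\mathcal C}V_{j\cdot}^\top V_{j\cdot}$, which lies between $(1-\theta^2)I$ and $I$.

(iii) We may assume $\eta>0$. By (i), $\|\Theta N_{\cdot j}\|^2\le2(m/s)\|N\|_\infty^2\le2\eta^2$, and likewise $\|N_{i\cdot}\Phi\|^2\le2\eta^2$. The matrix $N^\top\Theta^\top\Theta N$ has mean $N^\top N/s\preceq g\eta^2I$ and summands of norm at most $g\eta^2/h$. Hence $\|\Theta N\|^2\le2g\eta^2$. Now condition on $\mathcal I$. The matrix $(\Theta N\Phi)(\Theta N\Phi)^\top$ has mean at most $2\eta^2I$ and summands of norm at most $2\eta^2/h$. Hence $\|\Theta N\Phi\|^2\le3\eta^2$.

The total failure probability is $O((m+n)e^{-h/10})$, which is at most $\delta/2$ for large $c_0$. □

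From now on we fix a sample with these properties. The next definition describes what the iteration preserves. It compares an outlier column with an arbitrary vector of $\mathcal U$, since the original column cannot be identified.

**Definition 3.3.** A matrix $M$ is *$\zeta$-admissible* if $M=\bar L+E$, where every column of $\bar L$ lies in $\mathcal U$ and the following conditions hold.

(i) For $j\in\mathcal G$, we have $\bar L_{\cdot j}=L_{\cdot j}$ and $E_{\cdot j}=N_{\cdot j}+\Delta_{\cdot j}$, where $\operatorname{supp}\Delta_{\cdot j}\subseteq\operatorname{supp}S_{\cdot j}$ and $\|\Delta_{\cdot j}\|_\infty\le\zeta$.

(ii) For $j\in\mathcal C$, we have $\|E_{\cdot j}\|_\infty\le\zeta$ and $\|\Theta E_{\cdot j}\|\le14\zeta$.

The following lemma is the central estimate. The singular values of $L$ play no part in it.

**Lemma 3.4.** *Let $M$ be $\zeta$-admissible with $\zeta\ge16\eta$.*

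(i) *We have $\|\Theta E\Phi\|\le23\zeta$, and $\|E_{i\cdot}\Phi\|\le3\zeta$ for every $i$.*

(ii) *For $j\in\mathcal G$, we have $\rho_j\le4\zeta$ and $\|W_{\cdot j}-E_{\cdot j}\|_\infty\le\zeta/16$.*

(iii) *If $\rho_j\le6.2\zeta$ for all $j$ in a set $\mathcal A$, then every row of $W_{\cdot\mathcal A}$ has norm at most $17\sqrt g\,\zeta$.*

*Proof.* (i) Since $2\eta\le\zeta/8$, Lemma 3.2 and (2.1) give

$$\|\Theta E_{\cdot j}\|\le1.6\zeta\quad(j\in\mathcal G),\qquad \|\Theta E_{\cdot\mathcal G}\|\le1.6\sqrt g\,\zeta,\qquad \|\Theta E\Phi_{\mathcal G}\|\le3\zeta. \tag{3.5}$$

Indeed, $\Delta$ contributes at most $\sqrt2\,\zeta$, $\sqrt{2g}\,\zeta$ and $2\zeta$ to these three norms. The sampled outlier columns contribute at most $14\sqrt2\,\zeta$ to $\Theta E\Phi$ in Frobenius norm, so $\|\Theta E\Phi\|\le23\zeta$. Apart from the noise on $\mathcal G$, each row of $E_{\cdot\mathcal J}$ has at most $4\bar g$ nonzero entries, all bounded by $\zeta$. Hence $\|E_{i\cdot}\Phi\|\le2\zeta+2\eta\le3\zeta$.

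For (ii) and (iii) we first prove two inequalities. By Assumption 3.1(i) and Lemma 3.2(ii),

$$\|u\|_\infty\le\theta s^{-1/2}\|u\|\le2\theta\|\Theta u\|\qquad(u\in\mathcal U). \tag{3.6}$$

Let $x\in\mathbb R^n$ and $z=Zx$. By (3.3), $\|\Theta Wx\|\le\rho(x)$ and $\|z\|\le\theta\rho(x)/\zeta$. The vector $u=\bar L(x-\Phi z)$ lies in $\mathcal U$, and

$$(W-E)x=u-E\Phi z.$$

Applying $\Theta$ to this identity and using (i), we obtain

$$\|\Theta u\|\le\rho(x)+\|\Theta Ex\|+23\theta\rho(x).$$

Part (i) also gives $\|E\Phi z\|_\infty\le3\theta\rho(x)$. Since $46\theta<1$, (3.6) yields

$$\|(W-E)x\|_\infty\le\theta\big(6\rho(x)+2\|\Theta Ex\|\big). \tag{3.7}$$

Now suppose that $x$ is supported on $\mathcal G$, and put $y=(V^\top\Phi_{\mathcal G})^\dagger V^\top x$. This vector vanishes on $\mathcal J\cap\mathcal C$, so $\Phi y=\Phi_{\mathcal G}y$. By Lemma 3.2(ii),

$$\bar L\Phi y=L\Phi_{\mathcal G}y=Lx=\bar Lx,\qquad \|y\|\le2\sqrt g\,\|V^\top x\|.$$

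Consequently $\Theta Mx-By=\Theta Ex-\Theta E\Phi_{\mathcal G}y$. Using $y$ as a competitor in (3.3) gives

$$\rho(x)\le\|\Theta Ex\|+(3\zeta+\tau)\|y\|\le\|\Theta Ex\|+\frac{2.1\sqrt g\,\zeta}{\theta}\,\|V^\top x\|. \tag{3.8}$$

(ii) Take $x=e_j$. Since $\sqrt g\,\|V_{j\cdot}\|\le\theta$, (3.5) and (3.8) give $\rho_j\le3.7\zeta\le4\zeta$. By (3.7), $\|W_{\cdot j}-E_{\cdot j}\|_\infty\le27.2\,\theta\zeta\le\zeta/16$.

(iii) Let $x$ be a unit vector supported on $\mathcal G$. Then (3.5), (3.7) and (3.8) give

$$\|(W-E)x\|_\infty\le(12.6+12.8\theta)\sqrt g\,\zeta\le13\sqrt g\,\zeta.$$

Taking the supremum over $x$ shows that each row of $(W-E)_{\cdot\mathcal G}$ has norm at most $13\sqrt g\,\zeta$. Each row of $E_{\cdot\mathcal G}$ has norm at most $\sqrt g(\zeta+\eta)\le2\sqrt g\,\zeta$. Finally, for $j\in\mathcal A\cap\mathcal C$, (3.7) gives

$$\|W_{\cdot j}\|_\infty\le\zeta+(37.2+28)\theta\zeta\le2\zeta. \tag{3.9}$$

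There are at most $g$ such columns, so they add at most $2\sqrt g\,\zeta$ to a row norm. □

**Lemma 3.5.** *Let $\varepsilon\ge16\eta$ and $0\le k\le k_*$. If iterations $0,\dots,k-1$ are accurate, then $M^k$ is $\zeta_k$-admissible and $\|M^k\|_\infty\le7\zeta_0$. Moreover, these iterations add no index of $\mathcal G$ to $\widehat{\mathcal C}$.*

*Proof.* We begin with $M^0=D$. For $j\in\mathcal C$, take $\bar L_{\cdot j}=0$ and $E_{\cdot j}=D_{\cdot j}$. Both required norms are at most $\|D\|_F\le\zeta_0$.

For $j\in\mathcal G$, the restriction of $L_{\cdot j}$ to $\operatorname{supp}S_{\cdot j}$ has norm at most $\theta\|L_{\cdot j}\|$, by (3.6). Elsewhere $L_{\cdot j}$ agrees with $D_{\cdot j}-N_{\cdot j}$. Hence $(1-\theta)\|L_{\cdot j}\|\le\|D\|_F+\sqrt s\,\eta$, and (3.6) gives $\|L_{\cdot j}\|_\infty\le\|D\|_F+\eta$. Therefore $\|S_{\cdot j}\|_\infty\le2(\|D\|_F+\eta)\le\zeta_0$, and we may take $\Delta_{\cdot j}=S_{\cdot j}$.

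Now let $M$ be $\zeta$-admissible with $\zeta\ge16\eta$, and let an accurate iteration produce $M^+$. Lemma 3.4(ii) and the first condition in (3.4) imply

$$\mathcal G\subseteq\mathcal A\subseteq\{j:\rho_j\le6.2\zeta\}. \tag{3.10}$$

We verify that $M^+$ is $\zeta/2$-admissible one column at a time.

*Case $j\in\mathcal G$.* For each $i$,

$$|\widehat W_{ij}-\Delta_{ij}|\le\zeta/16+\zeta/16+\eta<\zeta/4.$$

Thus an entry with $\Delta_{ij}=0$ is left unchanged. If an entry is changed, its new error $\Delta_{ij}-\widehat W_{ij}$ is at most $\zeta/4$ in absolute value. If it is not changed, then $|\Delta_{ij}|\le|\widehat W_{ij}|+\zeta/4\le\zeta/2$.

*Case $j\in\mathcal C\setminus\mathcal A$.* The new column is zero, and we take both of its components to be zero.

*Case $j\in\mathcal C\cap\mathcal A$.* Put $z=Z_{\cdot j}$ and $w=W_{\cdot j}-\mathcal T_{\zeta/4}(\widehat W_{\cdot j})$. At a changed entry, $|w_i|\le\zeta/16$ and $|W_{ij}|\ge3\zeta/16$. At an unchanged entry, $w_i=W_{ij}$ and $|w_i|\le5\zeta/16$. Consequently

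$$\|w\|_\infty\le5\zeta/16,\qquad \|\Theta w\|\le\|\Theta W_{\cdot j}\|\le6.2\zeta,\qquad \|z\|\le6.2\theta.$$

We have $M^+_{\cdot j}=M\Phi z+w$. Take $\bar L^+_{\cdot j}=\bar L\Phi z\in\mathcal U$ and $E^+_{\cdot j}=E\Phi z+w$. By Lemma 3.4(i),

$$\|E^+_{\cdot j}\|_\infty\le18.6\,\theta\zeta+5\zeta/16\le\zeta/2,\qquad \|\Theta E^+_{\cdot j}\|\le6.2(1+23\theta)\zeta\le14\cdot\zeta/2.$$

This proves admissibility. By Lemma 3.4(ii), (3.9) and (3.4), each entry is either set to zero or changed by at most $3\zeta$. Since $\sum_k\zeta_k\le2\zeta_0$, it follows that $\|M^k\|_\infty\le7\zeta_0$. The last assertion follows from (3.10). □

### 3.3. SVD-free strategy

It remains to carry out an accurate iteration quickly. A *$\nu$-solver for $(A,\lambda)$* is a routine that, for every $y$, returns a vector $\hat x$ with

$$\|\hat x-(A^\top A+\lambda I)^{-1}y\|\le\nu\|y\|/\lambda.$$

Write $a=|\mathcal I|\le2hm/s$ and $b=|\mathcal J|\le2hn/g$, so that $B$ is an $a\times b$ matrix.

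**Lemma 3.6.** *Let $M$ be $\zeta$-admissible, with $16\eta\le\varepsilon\le\zeta\le\zeta_0$ and $\|M\|_\infty\le7\zeta_0$. Put $\nu=c_1(mn)^{-2}8^{-k_*}$, where $c_1>0$ is a small absolute constant. One iteration can be performed with $O(h^2mn)$ operations and $O(gh)$ calls to a $\nu$-solver for $(B,\tau^2)$, and it is accurate with probability at least $1-\delta/(4k_*)$.*

*Proof.* We describe the two estimates for exact solves, and then bound the effect of the solver's error.

*Column statistics.* Draw $\Gamma=(\Gamma_1,\Gamma_2)\in\mathbb R^{h\times(a+b)}$ as in Lemma 2.2. Let $\hat\rho_j$ be the norm of the $j$th column of

$$\Gamma_1\Theta W+\tau\Gamma_2Z=\big[\Gamma_1+(\tau\Gamma_2-\Gamma_1B)H^{-1}B^\top\big]\Theta M. \tag{3.11}$$

Evaluating the bracket first, we need $h$ solves and $O(hmn)$ other operations. By (3.3) and Lemma 2.2, $|\hat\rho_j-\rho_j|\le\rho_j/6$ for all $j$, except with probability at most $2ne^{-c'h}$.

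*Residual entries.* Suppose that the first condition in (3.4) holds, so that $\mathcal A$ satisfies (3.10). Put $q=2^{21}g$. For each $j\in\mathcal A$, independently draw a uniform index $\pi(j)\in\{1,\dots,q\}$ and a uniform sign $\xi_j$. Let $\Psi\in\mathbb R^{n\times q}$ have the entries $\Psi_{j,\pi(j)}=\xi_j$ and zeros elsewhere. Then

$$\xi_j(W\Psi)_{i,\pi(j)}=W_{ij}+\sum_{j'\in\mathcal A\setminus\{j\}}\xi_j\xi_{j'}\mathbf 1\{\pi(j')=\pi(j)\}\,W_{ij'}.$$

By Lemma 3.4(iii), the sum has mean zero and variance at most $289g\zeta^2/q$. By Chebyshev's inequality, its absolute value exceeds $\zeta/32$ with probability less than $1/4$. Let $\widehat W_{ij}$ be a median of $h$ independent copies of this estimate. By Hoeffding's inequality, all these medians are within $\zeta/32$ of their targets, except with probability at most $mn\,e^{-h/8}$.

Each copy is computed from

$$W\Psi=M\Psi-(M\Phi)\,H^{-1}B^\top\Theta(M\Psi). \tag{3.12}$$

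The product $M\Psi$ costs $O(mn)$, since $\Psi$ has at most one nonzero entry per row. Evaluating the second term from right to left takes $q$ solves and $O(abq+mbq)$ other operations. Since $a\le m$ and $bq=O(hn)$, this is $O(hmn)$. The $h$ copies and their medians therefore have the stated cost.

*Inexact solves.* Put $R=7\sqrt{mn}\,\zeta_0$. This bounds the norms of $M$, $\Theta M$, $M\Phi$ and $B$. Also $\|\Gamma\|_F\le\sqrt{m+n}$, and each column of $\Psi$ has norm at most $\sqrt n$. A $\nu$-solver therefore changes each column of (3.11) or (3.12) by a vector of norm at most

$$\nu\sqrt{m+n}\,(\tau+R)R^2/\tau^2=O\big(\nu(mn)^28^{k_*}\big)\,\zeta.$$

For small $c_1$ this is at most $\zeta/32$. The column norms and the medians move by no more than this amount, so both conditions in (3.4) hold. The choice of $h$ gives the probability bound. □

We now supply two solvers. The first follows the recursive preconditioning method of [23]. We give a proof because we need one preprocessing step to serve many right-hand sides.

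**Lemma 3.7.** *Let $A\in\mathbb R^{a\times b}$ and $\lambda>0$ satisfy $\sigma_{r+1}(A)^2\le\lambda$, and let $\nu,\delta'\in(0,1/2)$. Put $\chi=2+\|A\|_F^2/\lambda$ and $\ell=\log(ab\chi/(\nu\delta'))$. There is a randomized preprocessing of cost $(ab+r^\omega)\ell^{O(1)}$ that, with probability at least $1-\delta'$, produces a $\nu$-solver for $(A,\lambda)$ costing $ab\,\ell^{O(1)}$ per call.*

*Proof.* The identity

$$(AA^\top+\lambda I)^{-1}=\lambda^{-1}\big(I-A(A^\top A+\lambda I)^{-1}A^\top\big) \tag{3.13}$$

turns a $\nu$-solver for $(A,\lambda)$ into a $(\nu\|A\|^2/\lambda)$-solver for $(A^\top,\lambda)$. After transposing and decreasing $r$ and $\nu$ if necessary, we may thus assume that $a\ge b\ge r$ and $\nu\le1/(3\chi^2)$. This changes $\ell$ by at most a constant factor.

For a large constant $c_2$, put

$$\Lambda=\lceil c_2\ell^2\rceil,\qquad P=\lceil14\Lambda\ell\rceil,\qquad K=2\Lambda P,\qquad Q=\lceil6K\ell\rceil\le P^2.$$

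Set $\lambda_t=K^t\lambda$, $a_0=a$, $a_1=b$ and $a_t=\max\{Kr,\lceil b/P^{t-1}\rceil\}$ for $t\ge2$. Let $t_*$ be the least $t\ge2$ with $a_t=Kr$. Then $t_*\le2+\log_2b$.

*Construction.* Starting from $A_0=A$, we construct matrices $A_t\in\mathbb R^{a_t\times a_{t+1}}$ for $t\le t_*$ such that

$$\sigma_{r+1}(A_t)^2\le\lambda_t,\qquad \|A_t\|^2+\lambda_t\le\chi\lambda_t, \tag{3.14}$$

and, for $t<t_*$,

$$\tfrac12(A_t^\top A_t+\lambda_{t+1}I)\preceq A_{t+1}A_{t+1}^\top+\lambda_{t+1}I\preceq\tfrac32(A_t^\top A_t+\lambda_{t+1}I). \tag{3.15}$$

Suppose that $A_t$ satisfies (3.14), and put $Y=A_t(A_t^\top A_t+\lambda_{t+1}I)^{-1/2}$. Then $Y^\top Y\preceq I$. Since $a_{t+1}\le Pa_{t+2}$ and $Kr\le a_{t+2}$,

$$\|Y\|_F^2\le r+a_{t+1}/K\le a_{t+2}/\Lambda.$$

We use a randomized Hadamard transform [26]. Pad $A_t$ with zero rows up to the next power of two, say $d$. Multiply its rows by random signs and apply the orthogonal Walsh–Hadamard matrix. Then sample $a_{t+2}$ rows independently and uniformly, scale them by $\sqrt{d/a_{t+2}}$, and call the result $A_{t+1}^\top$.

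Consider the effect of the same operations on $Y$. Hoeffding's inequality, applied to each entry, shows that all transformed rows have squared norm $O(\ell\|Y\|_F^2/d)$. The Gram matrix of the sample is then a sum of independent terms of norm $O(\ell/\Lambda)$, with mean $Y^\top Y$. Add the deterministic matrix

$$I-Y^\top Y=\lambda_{t+1}(A_t^\top A_t+\lambda_{t+1}I)^{-1},$$

divided into small equal pieces. By Lemma 2.1, the total lies between $\frac12I$ and $\frac32I$, which is (3.15). For large $c_2$, the two probabilistic steps together fail with probability at most $\delta'/t_*$.

By (3.15), $\sigma_i(A_{t+1})^2\le\frac32\sigma_i(A_t)^2+\frac12\lambda_{t+1}$ for every $i$. Since $K\ge3$ and $\chi\ge2$, this gives (3.14) for $t+1$. At the last level we form and invert the $Kr\times Kr$ matrix $A_{t_*}^\top A_{t_*}+\lambda_{t_*}I$. The preprocessing has the stated cost.

*Solving.* Suppose that a $\nu$-solver for $(A_{t+1},\lambda_{t+1})$ is available. Put

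$$F=A_t^\top A_t+\lambda_tI,\qquad \widetilde F=A_{t+1}A_{t+1}^\top+\lambda_{t+1}I.$$

By (3.15), $\frac12F\preceq\widetilde F\preceq\frac32KF$. Hence the step

$$x\leftarrow x+\tfrac12\widetilde F^{-1}(y-Fx)$$

multiplies $\|F^{1/2}e\|$, where $e=x-F^{-1}y$, by at most $1-1/(3K)$. We apply $\widetilde F^{-1}$ approximately through (3.13). By (3.14), this adds to $\|F^{1/2}e\|$ at most

$$\frac12\|F\|^{1/2}\,\frac{\nu\chi\|Fe\|}{\lambda_{t+1}}\le\frac{\nu\chi^2}{2K}\|F^{1/2}e\|\le\frac1{6K}\|F^{1/2}e\|.$$

After $Q$ steps from $x=0$, we thus have $\|F^{1/2}e\|\le\nu\|F^{-1/2}y\|$, and so $\|e\|\le\nu\|y\|/\lambda_t$. This is a $\nu$-solver for $(A_t,\lambda_t)$.

*Cost of a call.* One call at level $0$ causes $O(Q^{t+1})$ matrix-vector products of size $a_t\times a_{t+1}$ at level $t$. For $1\le t\le t_*$, the inequality $r\le b$ and the minimality of $t_*$ give $r\le bP^{2-t}$. Hence $a_t$ and $a_{t+1}$ are at most $KbP^{2-t}$, and

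$$Q^{t+1}a_ta_{t+1}\le K^2P^6b^2.$$

The total is $O(Qab+t_*K^2P^6b^2)=ab\,\ell^{O(1)}$. □

The second solver needs no preprocessing and no knowledge of $r$ or $\kappa$.

**Lemma 3.8.** *Under the hypotheses of Lemma 3.6, the minimal residual method [27] is a $\nu$-solver for $(B,\tau^2)$ that costs $\tilde O(\kappa ab)$ per call.*

*Proof.* Put $\bar B=\Theta\bar L\Phi$, and let $\sigma$ be the smallest nonzero singular value of $L$ divided by $4\sqrt{sg}$. By Lemma 3.2(ii), the matrix $\Theta L\Phi_{\mathcal G}$ has the same rank as $L$, and its nonzero singular values lie in $[\sigma,16\kappa\sigma]$. The matrix $\bar B$ is obtained from it by filling in at most $2h$ zero columns, without increasing the rank.

Put $\bar H=\bar B^\top\bar B+\tau^2I$ and $\beta=\sigma^2+\tau^2$. By interlacing, every eigenvalue of $\bar H$ either equals $\tau^2$ or is at least $\beta$, and at most $2h$ of them exceed $256\kappa^2\beta$. Since $\|B-\bar B\|\le23\zeta\le\tau/20$, we have $\frac12\bar H\preceq H\preceq2\bar H$. Therefore the eigenvalues of $H$ lie in

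$$I_1=[\tau^2,2\tau^2]\quad\text{or}\quad I_2=[\beta/2,\,512\kappa^2\beta],$$

apart from at most $2h$ eigenvalues $\gamma_i$ above $I_2$. All of them are at most $\chi\tau^2$, where $\chi=2+\|B\|_F^2/\tau^2$.

Consider the polynomial

$$f(t)=\Big(1-\frac{t}{2\tau^2}\Big)^{d_1}f_2(t)\prod_i\Big(1-\frac t{\gamma_i}\Big),$$

where $f_2$ is the Chebyshev polynomial of degree $d_2$ for $I_2$, normalized by $f_2(0)=1$. On $[0,512\kappa^2\beta]$, both $f_2$ and the last product are at most $1$ in absolute value. On $I_2$ we have $|f_2|\le2e^{-d_2/(16\kappa)}$. Hence, on the spectrum of $H$,

$$|f|\le\max\big\{2^{-d_1},\ 2\chi^{d_1}e^{-d_2/(16\kappa)}\big\}.$$

This is at most $\nu$ for $d_1=\lceil\log_2(1/\nu)\rceil$ and a suitable $d_2=O(\kappa d_1\log\chi)$.

After $d$ steps, the minimal residual method has the smallest residual $\|f(H)y\|$ among all polynomials $f$ of degree at most $d$ with $f(0)=1$. It therefore reaches the stopping criterion $\|y-H\hat x\|\le\nu\|y\|$ within $\tilde O(\kappa)$ steps, each of cost $O(ab)$. Since $H\succeq\tau^2I$, this gives the required accuracy. □

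### 3.4. Recovery and running time

**Theorem 3.9.** *Suppose that Assumption 3.1 holds. Let $\delta\in(0,1)$, and let $\varepsilon>0$ satisfy $\varepsilon\ge16\eta$. With probability at least $1-\delta$, Algorithm 1 has the following properties.*

(i) *For every $j\in\mathcal G$,*

$$\operatorname{supp}\widehat S_{\cdot j}\subseteq\operatorname{supp}S_{\cdot j},\qquad \|\widehat S_{\cdot j}-S_{\cdot j}\|_\infty\le\varepsilon,\qquad \|\widehat L_{\cdot j}-L_{\cdot j}\|_\infty\le2\varepsilon.$$

(ii) *We have $\widehat{\mathcal C}\subseteq\mathcal C$. If $j\in\mathcal C\setminus\widehat{\mathcal C}$, then $D_{\cdot j}$ is entrywise within $\varepsilon$ of the sum of a vector in $\mathcal U$ and a vector with at most $s$ nonzero entries.*

(iii) *The number of operations is $\tilde O(mn+r^\omega)$ with the solver of Lemma 3.7, and $\tilde O(mn+\kappa mn/s)$ with the solver of Lemma 3.8.*

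*Proof.* Condition on the event of Lemma 3.2, and suppose that the iterations before iteration $k$ were accurate. By Lemma 3.5, $M^k$ satisfies the hypotheses of Lemma 3.6. Since $\Theta\bar L\Phi$ has rank at most $r$, Lemma 3.4(i) gives $\sigma_{r+1}(B)\le23\zeta_k\le\tau$. Thus Lemma 3.7 applies with $\lambda=\tau^2$ and $\delta'=\delta/(4k_*)$, and Lemma 3.8 applies as well.

With either solver and fresh random choices, iteration $k$ is accurate except with probability at most $\delta/(2k_*)$. So, with total probability at least $1-\delta$, the event of Lemma 3.2 holds and all iterations are accurate. In that case $\widehat L$ is $\varepsilon$-admissible.

For $j\in\mathcal G$, we have $\widehat S_{\cdot j}=S_{\cdot j}-\Delta_{\cdot j}$ and $\widehat L_{\cdot j}-L_{\cdot j}=N_{\cdot j}+\Delta_{\cdot j}$. This proves (i). It also shows that Step 2 adds no index of $\mathcal G$ to $\widehat{\mathcal C}$, so $\widehat{\mathcal C}\subseteq\mathcal C$ by Lemma 3.5. For $j\in\mathcal C\setminus\widehat{\mathcal C}$,

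$$D_{\cdot j}=\bar L_{\cdot j}+\widehat S_{\cdot j}+E_{\cdot j},\qquad \|\widehat S_{\cdot j}\|_0\le s,\qquad \|E_{\cdot j}\|_\infty\le\varepsilon.$$

This proves (ii).

There are $k_*=\tilde O(1)$ iterations. Each uses $\tilde O(mn)$ operations and $O(gh)$ solver calls, and

$$gh\cdot ab\le4h^3mn/s.$$

Lemmas 3.7 and 3.8 now give (iii). □

With the choice (3.1), we have $mn/s=O(\mu rn)$, which gives the first two contributions in Section 1. If $N=0$ and $\mathcal C=\emptyset$, the support of $S$ is recovered exactly once $\varepsilon$ is smaller than every nonzero $|S_{ij}|$. If in addition $S$ has integer entries, then taking $\varepsilon<1/2$ and rounding $\widehat S$ recovers $S$ and $L$ exactly.

**Remark 3.10.** The logarithmic factors in Lemma 3.7 are large. Under (3.1), both dimensions of $B$ are $O(h\mu r)$, and one may instead invert $H$ directly. Lemma 3.6 then gives a total of $O\big(k_*(h^3mn+(h\mu r)^\omega)\big)$ operations.

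## 4. Further complexity results

### 4.1. A representation of the low-rank part in sublinear time

If only a compact description of $L$ is wanted, it suffices to read the sampled rows and columns. As in [11], we clean them separately. Lemma 3.4 then assembles them with no loss from the condition number.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds with $N=0$, with $\mathcal C=\emptyset$, and with $\theta/3$ in place of $\theta$ in (i). Let $\varepsilon>0$, $\delta\in(0,1)$ and $\tau=\varepsilon/\theta$. With probability at least $1-\delta$, one can compute in $\tilde O(mn/s+mn/g+r^\omega)$ operations matrices $C,B,R$ such that*

$$\big\|C(B^\top B+\tau^2I)^{-1}B^\top R-L\big\|_\infty\le\varepsilon.$$

*Proof.* Draw $\mathcal I$ and $\mathcal J$ with $h=\lceil c_0\log(mn/\delta)\rceil$, and condition on the event of Lemma 3.2. Then $V_{\mathcal J\cdot}^\top V_{\mathcal J\cdot}\succeq(p_2/4)I$. So $L_{\cdot\mathcal J}$ has range $\mathcal U$, and its row space has the orthonormal basis $V_{\mathcal J\cdot}(V_{\mathcal J\cdot}^\top V_{\mathcal J\cdot})^{-1/2}$. The squared row norms of this basis are at most

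$$\frac4{p_2}\cdot\frac{\theta^2}{9g}\le\frac{\theta^2}{2\bar g}.$$

Together with Lemma 3.2(i), this shows that $D_{\cdot\mathcal J}$ satisfies Assumption 3.1 with parameters $(r,s,2\bar g)$ and no outlier columns. In the same way, $D_{\mathcal I\cdot}$ satisfies it with parameters $(r,2\bar s,g)$.

Apply Theorem 3.9 to both submatrices, with accuracy $\varepsilon$ and failure probability $\delta/4$. This has the stated cost. Let $M$ agree with the computed low-rank parts on the sampled rows and columns, using either estimate on their intersection, and let $M$ agree with $L$ elsewhere. Then $M$ is $\varepsilon$-admissible.

The matrices $C=M\Phi$, $B=\Theta M\Phi$ and $R=\Theta M$ involve only computed entries. By (3.2) with $\zeta=\varepsilon$,

$$C(B^\top B+\tau^2I)^{-1}B^\top R-L=M\Phi Z-L=E-W.$$

Lemma 3.4(ii) bounds every entry of this matrix by $\varepsilon/16$. □

Taking $s$ and $g$ as in (3.1), with $\theta/3$ in place of $\theta$, gives the cost $\tilde O(\mu r(m+n)+r^\omega)$. For bounded $\mu$, the first term has the order of the number of parameters of $L$.

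### 4.2. Lower bounds

The next theorem accounts for both terms of the bound $\tilde O(mn+r^\omega)$. A similar conditional barrier is known for linear systems with few large singular values; see the discussion in [23].

**Theorem 4.2.** *Consider algorithms that, on every instance of Assumption 3.1 with $N=0$ and $\mathcal C=\emptyset$, return $S$ to entrywise accuracy $\varepsilon$ with probability at least $2/3$.*

(i) *Let $\varepsilon<1/2$, and let $L$ be any matrix satisfying Assumption 3.1(i). On the input $D=L$, such an algorithm reads at least $mn/3$ entries in expectation.*

(ii) *Let $A\in\mathbb R^{r\times r}$ satisfy $\|A\|\le1$ and $\|A^{-1}\|\le\kappa_0$, and let $x,y$ be unit vectors. After $O(r^2)$ operations, one call to such an algorithm determines $x^\top A^{-1}y$ to accuracy $\kappa_0^2\varepsilon$ with probability at least $2/3$. The instance has rank $r$, size $m=n=O(r)$, parameters $s=g=1$, and $\|D\|_\infty\le1$.*

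*Proof.* (i) The inputs $L$ and $L+e_ie_j^\top$ both satisfy the assumption, and no output is correct for both. With the same random choices, the two runs agree unless entry $(i,j)$ is read. That entry is therefore read with probability at least $1/3$ on the input $L$. Summing over $(i,j)$ proves the claim.

(ii) Let $F$ consist of $\theta^{-2}$ copies of the $r\times r$ identity matrix, stacked vertically. Put

$$X=\begin{pmatrix}F\\ x^\top A^{-1}/\kappa_0\end{pmatrix},\qquad Y=\begin{pmatrix}F\\ (A^{-1}y)^\top/\kappa_0\end{pmatrix},$$

and

$$L=XAY^\top=\begin{pmatrix}FAF^\top&Fy/\kappa_0\\ x^\top F^\top/\kappa_0&x^\top A^{-1}y/\kappa_0^2\end{pmatrix}.$$

The rows of $X$ have norm at most $1$, and $X^\top X\succeq\theta^{-2}I$. Hence the orthonormal basis $X(X^\top X)^{-1/2}$ of the range of $L$ has squared row norms at most $\theta^2$. The same holds for $Y$ and the row space. So $L$ satisfies Assumption 3.1(i) with $s=g=1$.

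Let $D$ be $L$ with its bottom right entry replaced by zero. It can be written down from $A,x,y$ in $O(r^2)$ operations, and its entries are at most $1$ in absolute value because $\kappa_0\ge1$. The only possibly nonzero entry of $S=D-L$ is $-x^\top A^{-1}y/\kappa_0^2$. □

Consequently, a bound $\tilde O(mn+r^\gamma)$ with $\gamma\ge2$ in Theorem 3.9 would compute a coordinate of the solution of any polynomially conditioned dense system, to inverse polynomial accuracy, in $\tilde O(r^\gamma)$ operations. We know of no method for that task with a smaller exponent than that of matrix multiplication.

## 5. Conclusion

At the optimal order of worst-case corruption for incoherent matrices, low-rank and mix-sparse decomposition does not require the computation of a rank-$r$ iterate. Ridge regression on a sample, followed by column-wise and element-wise thresholding based on sketches, recovers all columns other than the outliers in $\tilde O(mn+r^\omega)$ operations. For a well-conditioned low-rank part it takes $\tilde O(mn)$ operations.

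The results are asymptotic. They assume exact arithmetic, the constants are far from practical, and we report no experiments. They concern recovery of the underlying pair $(L,S)$, and make no claim about minimizing (1.2) for arbitrary data. When the rank is proportional to the dimension, Assumption 3.1 allows only a bounded number of errors per row and column, which is unavoidable under incoherence alone. The random instances in [1] have proportional rank together with a constant density of errors, so they lie outside this assumption, and their optimal running time is not settled here.

## References

1. X. Zhang, X. Wang, L. Wang, An alternating proximal gradient algorithm with partial SVD for low-rank and mix-sparse matrix decomposition, *J. Ind. Manag. Optim.*, **22** (2026), 6374–6398.
2. E. Candès, X. Li, Y. Ma, J. Wright, Robust principal component analysis? *J. ACM*, **58** (2011), 1–37.
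3. V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky, Rank-sparsity incoherence for matrix decomposition, *SIAM J. Optim.*, **21** (2011), 572–596.
4. D. Hsu, S. Kakade, T. Zhang, Robust matrix decomposition with sparse corruptions, *IEEE Trans. Inf. Theory*, **57** (2011), 7221–7234.
5. P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain, Non-convex robust PCA, *Advances in Neural Information Processing Systems*, 2014.
6. X. Yi, D. Park, Y. Chen, C. Caramanis, Fast algorithms for robust PCA via gradient descent, *Advances in Neural Information Processing Systems*, 2016.
7. H. Cai, J. Cai, K. Wei, Accelerated alternating projections for robust principal component analysis, *J. Mach. Learn. Res.*, **20** (2019).
8. Y. Cherapanamjeri, K. Gupta, P. Jain, Nearly optimal robust matrix completion, *International Conference on Machine Learning*, 2017. arXiv:1606.07315.
9. L. Mackey, A. Talwalkar, M. Jordan, Distributed matrix completion and robust factorization, *J. Mach. Learn. Res.*, **16** (2015), 913–960.
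10. M. Rahmani, G. Atia, High dimensional low rank plus sparse matrix decomposition, arXiv:1502.00182.
11. H. Cai, K. Hamm, L. Huang, D. Needell, Robust CUR decomposition: Theory and imaging applications, *SIAM J. Imaging Sci.*, **14** (2021), 1472–1503.
12. H. Cai, K. Hamm, L. Huang, J. Li, T. Wang, Rapid robust principal component analysis: CUR accelerated inexact low rank estimation, *IEEE Signal Process. Lett.*, **28** (2021), 116–120.
13. V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, New bounds for matrix multiplication: From alpha to omega, *ACM-SIAM Symposium on Discrete Algorithms*, 2024.
14. H. Xu, C. Caramanis, S. Sanghavi, Robust PCA via outlier pursuit, *IEEE Trans. Inf. Theory*, **58** (2012), 3047–3064.
15. Y. Cherapanamjeri, P. Jain, P. Netrapalli, Thresholding based outlier robust PCA, *Conference on Learning Theory*, 2017.
16. Y. Chen, H. Xu, C. Caramanis, S. Sanghavi, Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs, arXiv:1102.2254.
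17. M. Rahmani, G. Atia, Low rank matrix recovery with simultaneous presence of outliers and sparse corruption, arXiv:1702.01847.
18. M. Cohen, C. Musco, C. Musco, Input sparsity time low-rank approximation via ridge leverage score sampling, *ACM-SIAM Symposium on Discrete Algorithms*, 2017.
19. J. Chiu, L. Demanet, Sublinear randomized algorithms for skeleton decompositions, *SIAM J. Matrix Anal. Appl.*, **34** (2013), 1361–1383.
20. M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, *Theoret. Comput. Sci.*, **312** (2004), 3–15.
21. R. Pagh, Compressed matrix multiplication, *ACM Trans. Comput. Theory*, **5** (2013), Article 9.
22. L. Gąsieniec, C. Levcopoulos, A. Lingas, R. Pagh, T. Tokuyama, Efficiently correcting matrix products, *Algorithmica*, **79** (2017), 428–443.
23. M. Dereziński, A. Sidford, Approaching optimality for solving dense linear systems with low-rank structure, arXiv:2507.11724.
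24. J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.
25. D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, *J. Comput. Syst. Sci.*, **66** (2003), 671–687.
26. N. Ailon, B. Chazelle, The fast Johnson–Lindenstrauss transform and approximate nearest neighbors, *SIAM J. Comput.*, **39** (2009), 302–322.
27. C. Paige, M. Saunders, Solution of sparse indefinite systems of linear equations, *SIAM J. Numer. Anal.*, **12** (1975), 617–629.
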